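# Actuation attacks near the even split: sharp rates and the limits of linear defence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a reachable, single-input, discrete-time linear system with spectral radius one. Its input range is divided between an attacker, with share $1/2-\varepsilon$, and a defender. We ask by what factor a state constraint set must be enlarged to become defendable. The answer depends on the size $s$ of the largest Jordan block on the unit circle and on the number $d$ of independent irrational frequencies. For $d\le1$ we determine the factor up to constants for all small $\varepsilon$. For every $d\ge1$ it is $O(\varepsilon^{1-3s/2})$, and this order is attained along a sequence $\varepsilon\to0$. Linear feedback, even if dynamic and time varying, stays within a constant factor of optimal if and only if $d\le1$. For two undamped oscillators with almost any pair of frequencies, the best defence needs the factor $\varepsilon^{-1/2+o(1)}$ and the best linear defence needs $\varepsilon^{-1+o(1)}$.

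## 1. Introduction

An attacker who injects data into a limited actuator disturbs the plant and also takes authority away from the controller. Trodden, Maestre and Ishii (2019) modelled this by giving a share $\alpha$ of the input set to the attacker and the rest to the defender. They bounded the critical share above which the state constraints cannot be maintained. For a real dominant eigenvalue $\rho\ge1$ their infinite-horizon bound is $1/(1+\rho)$. At $\rho=1$ it equals $1/2$ for every state constraint set, although their computed threshold for a double integrator settles near $0.40$.

In this paper we ask how much room the state needs when the share is just below $1/2$. We treat reachable single-input systems with spectral radius one, allowing complex and repeated eigenvalues. The main result gives sharp orders of growth and characterizes the systems for which linear feedback attains them: those with at most one independent irrational frequency. It also shows that the critical share equals $1/2$ for some compact constraint set exactly when all eigenvalues on the unit circle are simple roots of unity.

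Although the plant is linear, arithmetic enters in a simple way. A defender with almost no spare authority can undo an attack only when the input direction, seen in a frame that moves with the plant, nearly recurs. With one frequency, waiting for these recurrences is essentially optimal. With two or more, nonlinear feedback can do much better.

The closest work is that of Trodden et al. (2019) and its extension to general spectra (Trodden et al., 2025). Both give sufficient conditions for undefendability. Schulze Darup et al. (2017) study critical disturbance scalings for stable systems without control. In $\ell_1$ optimal control, nonlinear feedback gives no advantage in certain cases (Dahleh and Shamma, 1992) but can be strictly better (Stoorvogel, 1995). Here the advantage is unbounded for one fixed plant with four states. For a chain of integrators, linear defence is the filter design problem of sigma–delta conversion (Güntürk, 2003; Deift et al., 2011), and our upper bound in that special case should not be regarded as new. Finally, one of our tools follows the size of a convex body through repeated Minkowski differences and sums. This idea is due to Banaszczyk (1998), whose transform corresponds to $\alpha=1/3$. Guo et al. (2026) analyse that transform by comparing perimeter with volume.

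*Notation:* $|\cdot|$ is the Euclidean or induced norm, and $\|\theta\|$ is the maximum-norm distance from $\theta$ to the nearest integer point. Minkowski sum and difference are $\oplus$ and $\ominus$. A PC-set is a compact convex neighbourhood of the origin. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ depending only on the system and the constraint shape $X$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

## 2. Problem statement

We consider the system
$$x_{k+1}=Ax_k+b(v_k+a_k),\qquad a_k\in\alpha U,\quad v_k\in(1-\alpha)U, \tag{1}$$
where $x_k\in\mathbb R^n$ and $U=[-1,1]$. The state constraint is $x_k\in RX$, with $R>0$ a scale factor.

**Assumption 1.** The pair $(A,b)$ is reachable, $A$ has spectral radius one, and $X$ is a PC-set.

**Definition 1.** A *defence* is an initial state together with maps $(a_0,\dots,a_{k-1})\mapsto v_k\in(1-\alpha)U$, $k\ge0$. It is *linear* if all these maps are affine. It *holds* $RX$ if $x_k\in RX$ for every $k$ and every attack sequence.

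Past attacks can be recovered from past states, so this is the usual information pattern. Linear defences include all static, dynamic and time-varying linear feedbacks that respect the input bound. The states that a defence can visit form a robust control invariant set. Hence $RX$ can be held exactly when it contains a non-empty set of that kind (Bertsekas, 1972), which is defendability in the sense of Trodden et al. (2019).

Our aim is to find the growth, as $\varepsilon\downarrow0$, of
$$R_*(\varepsilon)=\inf\{R:\text{some defence holds }RX\text{ when }\alpha=\tfrac12-\varepsilon\},$$
and of $R_{\rm lin}(\varepsilon)$, the same infimum over linear defences. The critical share $\alpha_\infty(R)$ is the infimum of the shares for which $RX$ cannot be held.

## 3. Preliminary analysis

We first identify the spectral data that matter.

**Definition 2.** Let $\Lambda$ be the set of eigenvalues of $A$ on the unit circle, and let $s$ be their largest multiplicity. The multiplicative group generated by $\Lambda$ is the direct product of the $p$th roots of unity, for some $p\ge1$, and a free abelian group with basis $e^{2\pi\mathrm i\theta_1},\dots,e^{2\pi\mathrm i\theta_d}$. We call $d$ the *number of independent frequencies* and write $\theta=(\theta_1,\dots,\theta_d)$, with $\theta=0$ if $d=0$.

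Thus $1,\theta_1,\dots,\theta_d$ are linearly independent over $\mathbb Q$. Fix $\kappa\in\Lambda$ of multiplicity $s$. When $d\ge1$, also fix an irrational $\omega$ with $e^{2\pi\mathrm i\omega}\in\Lambda$, choosing $e^{2\pi\mathrm i\omega}=\kappa$ if $\kappa$ is not a root of unity.

Dividing states and inputs by $\alpha=1/2-\varepsilon$ turns the input constraints into
$$|a_k|\le1,\qquad |v_k|\le1+\eta,\qquad \eta=2\varepsilon/\alpha\asymp\varepsilon. \tag{2}$$
We call $\eta$ the *surplus*, and take it sufficiently small throughout. The *radius* of a defence is $\sup|x_k|$, over all times and attacks. Let $r_*(\eta)$ and $r_{\rm lin}(\eta)$ be the infimal radii under (2). Then $R_*(\varepsilon)\asymp r_*(\eta)$ and $R_{\rm lin}(\varepsilon)\asymp r_{\rm lin}(\eta)$.

Reachable single-input pairs with the same characteristic polynomial are similar. In suitable complex coordinates the state therefore consists of a Schur stable part and, for each $\lambda\in\Lambda$, a chain
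$$y_{\lambda,1}^+=\lambda y_{\lambda,1}+u,\qquad y_{\lambda,j}^+=\lambda(y_{\lambda,j}+y_{\lambda,j-1})\quad(j\ge2). \tag{3}$$
Here $u=v+a$, and the length of the chain is the multiplicity of $\lambda$. We abbreviate (3) as $y^+=Jy+eu$. Real states correspond to the real subspace $\mathcal Y=\{y:y_{\bar\lambda,j}=\overline{y_{\lambda,j}}\}$. If $x_0=0$, the stable part is bounded by a constant under all admissible inputs.

For a horizon $N$, let $D_N$ multiply $y_{\lambda,j}$ by $N^{1-j}$, and set $J_N=D_NJD_N^{-1}$. The blocks of $J_N$ are $\lambda(I+Z/N)$, with $Z$ a nilpotent shift, so $|J_N^k|\lesssim1$ for $|k|\le N$. The variable $z_k=J_N^{-k}D_Ny(k)$ satisfies
$$z_{k+1}=z_k+(v_k+a_k)w_k,\qquad w_k=J_N^{-k-1}e,\qquad 0\le k<N. \tag{4}$$
The entries of $w_k$ are
$$(w_k)_{\lambda,j}=\lambda^{-k-1}\phi_j(k/N),\qquad \phi_j(t)=\frac{(-1)^{j-1}}{(j-1)!}\prod_{i=1}^{j-1}\Big(t+\frac iN\Big). \tag{5}$$
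The $\phi_j$ are bounded and Lipschitz on $[0,1]$, uniformly in $N$.

**Definition 3.** The *even game* is (4) with $z_0=0$ and $|v_k|,|a_k|\le1$. A defender's strategy has *cost* $M$ if it ensures $|z_k|\le M$ for all $k\le N$.

## 4. Defences and attacks near the even split

Proofs are collected in the appendices.

### 4.1 Known facts on rational approximation

Two measures of recurrence are needed. With $q$ ranging over the positive integers, let
$$V_\omega(\eta)=\min_q\Big(q+\frac{\|q\omega\|}{\eta}\Big),\qquad Q_\theta(\eta)=\min\{q:\|q\theta\|^2\le\eta\}.$$
Note that $V_0=1$. The next lemma is classical. Part (iii) goes back to Jarník; see Moshchevitin (2010).

**Lemma 1.**

(i) $V_\omega(\eta)\le2\eta^{-1/2}$ for $\eta\le1$. Multiplying $\eta$ by a fixed positive number, or $\omega$ by a fixed non-zero integer, changes $V_\omega(\eta)$ by a bounded factor.

(ii) If $\omega$ is irrational, then $\limsup_{\eta\to0}\eta^{1/2}V_\omega(\eta)\ge1/2$.

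(iii) If $d\ge2$, then $\limsup_{\eta\to0}\eta^{1/2}Q_\theta(\eta)=\infty$.

For $d\ge1$, call $\theta$ *typical* if, for every $\tau>0$ and every non-zero $m\in\mathbb Z^d$,
$$\inf_q q^{1/d+\tau}\|q\theta\|>0\quad\text{and}\quad\inf_q q^{1+\tau}\|q\,m^\top\theta\|>0.$$
Almost every $\theta$ is typical, by the Borel–Cantelli lemma. So is every $\theta$ in Definition 2 with algebraic entries (Roth, 1955; Schmidt, 1970).

### 4.2 Results for the defender

The surplus can be used to restart the even game periodically.

**Proposition 2.** There are constants $c_1,N_0$ with the following property. Suppose that $N\ge N_0$ and that the even game has a strategy of cost $M\ge1$ with $c_1M\le\eta N$. Then $r_*(\eta)\lesssim MN^{s-1}$. If the strategy is linear, the same bound holds for $r_{\rm lin}(\eta)$.

We use two strategies. The first comes from the recursion for the sets $T_i$ of Trodden et al. (2019), taken at $\alpha=1/2$.

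**Proposition 3.** The even game has a strategy of cost $M\lesssim N^{1/3}$.

The second is linear, and repays each attack through a mixture of delays.

**Proposition 4.** There is a constant $c_2>0$ with the following property. Let $(\ell,\xi)$ be a random variable taking finitely many values in $\{1,2,\dots\}\times\mathbb R^d$, with
$$\xi-\ell\theta\in\mathbb Z^d,\qquad \mathbb E\xi=0,\qquad \mathbb E|\xi|^2\le c_2\eta.$$
Then $r_{\rm lin}(\eta)\lesssim\eta^{1-s}(\mathbb E\ell)^s$. For $d=0$ the conditions on $\xi$ are void.

### 4.3 Results for the attacker

Fix a defence with finite radius $r$, and let $Y=\sup|y_{\kappa,1}(k)|$, over all times and attacks. The choices $a_0=\pm1$ show that $Y\ge1$.

Since the defence is fixed, an attack sequence may be constructed using knowledge of $v_k$. In particular, the attacker can *cancel*: taking $a_k$ to be the point of $[-1,1]$ nearest to $-v_k$ gives $|u_k|\le\eta$. This move was noted, for $\eta=0$, by Trodden et al. (2019).

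**Proposition 5.** $r\gtrsim\eta^{1-s}Y^s$.

**Proposition 6.** If $d\ge1$, then $Y\gtrsim V_\omega(\eta)$.

Proposition 6 applies even when $\kappa=1$. Keeping an oscillator bounded, at any amplitude, forces large excursions of an integrator that shares its actuator.

**Proposition 7.** There is a constant $c_3$ such that every linear defence with finite radius has $Y\ge Q_\theta(c_3\eta)/8$.

## 5. How much room does the defender need?

**Theorem 8.** Suppose that Assumption 1 holds, and let $\varepsilon\downarrow0$.

(a) If $d\le1$, then
$$R_*(\varepsilon)\asymp R_{\rm lin}(\varepsilon)\asymp\varepsilon^{1-s}\,\Big[\min_{q\ge1}\Big(q+\frac{\|q\theta\|}{\varepsilon}\Big)\Big]^s.$$

(b) If $d\ge1$, then
$$\varepsilon^{1-s}V_\omega(\varepsilon)^s\lesssim R_*(\varepsilon)\lesssim\varepsilon^{1-3s/2}.$$
In particular, $0<\limsup\varepsilon^{3s/2-1}R_*(\varepsilon)<\infty$.

(c) If $d\ge2$, then $R_{\rm lin}(\varepsilon)$ is finite, but $\limsup R_{\rm lin}(\varepsilon)/R_*(\varepsilon)=\infty$.

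(d) If $d\ge1$ and $\theta$ is typical, then
$$R_*(\varepsilon)=\varepsilon^{1-s-s/2+o(1)},\qquad R_{\rm lin}(\varepsilon)=\varepsilon^{1-s-sd/2+o(1)}.$$

Parts (a) and (c) show that linear defences are optimal up to a constant if and only if $d\le1$. This equivalence needs no Diophantine hypothesis.

The theorem has two consequences for the critical share.

**Corollary 9.** Under Assumption 1, let $\Delta(R)=1/2-\alpha_\infty(R)$.

1. If $d=0$ and $s=1$, then $\Delta(R)=0$ for all large $R$. In every other case $\Delta(R)>0$ for all $R$.
2. If $d=0$ and $s\ge2$, then $\Delta(R)\asymp R^{-1/(s-1)}$ as $R\to\infty$.
3. If $d\ge1$, then $0<\limsup_{R\to\infty}R^{2/(3s-2)}\Delta(R)<\infty$.

**Corollary 10.** Suppose in addition that all eigenvalues of $A$ are simple and on the unit circle, that $d\ge1$, and that $\theta$ is typical. Replace $A$ in (1) by $\rho A$. As $\rho\downarrow1$, the supremum of the shares for which some compact set can be held is
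$$\tfrac12-(\rho-1)^{2/3+o(1)}.$$
For linear defences it is $\tfrac12-(\rho-1)^{2/(d+2)+o(1)}$.

For comparison, $1/(1+\rho)=1/2-(\rho-1)/4+O((\rho-1)^2)$. Weakly unstable oscillations thus lower the threshold by a larger order than the formula for a real eigenvalue suggests.

**Remark 11.** The conditions of Trodden et al. (2019, 2025) are obtained by showing that an outer set is empty. In the present setting this set is
$$S_i=\Big(RX\oplus(1-\alpha)\bigoplus_{j=0}^{i-2}A^jbU\Big)\ominus\alpha\bigoplus_{j=0}^{i-1}A^jbU.$$
For $\alpha\le1/2$ it contains $RX\ominus\alpha A^{i-1}bU$. If $s=1$ and $R$ is large, it is therefore never empty. No evaluation of $S_i$, in any direction, can then detect the gap in Corollary 9(3).

## 6. Illustrative examples

Each example is a reachable single-input system, specified by its eigenvalues.

| System | Eigenvalues | $(s,d)$ | $R_*(\varepsilon)$ | $R_{\rm lin}(\varepsilon)$ |
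|---|---|---|---|---|
| $\mathbf S_1$ | $1,\ 1$ | $(2,0)$ | $\asymp\varepsilon^{-1}$ | $\asymp\varepsilon^{-1}$ |
| $\mathbf S_2$ | $e^{\pm2\pi\mathrm i\sqrt2}$ | $(1,1)$ | $\asymp\varepsilon^{-1/2}$ | $\asymp\varepsilon^{-1/2}$ |
| $\mathbf S_3$ | $1,\ 1,\ e^{\pm2\pi\mathrm i\sqrt2}$ | $(2,1)$ | $\asymp\varepsilon^{-2}$ | $\asymp\varepsilon^{-2}$ |
| $\mathbf S_4$ | $e^{\pm2\pi\mathrm i\sqrt2},\ e^{\pm2\pi\mathrm i\sqrt3}$ | $(1,2)$ | $\asymp\varepsilon^{-1/2}$ | $\varepsilon^{-1+o(1)}$ |

The entries follow from Theorem 8 and the bound $\|q\sqrt2\|\gtrsim1/q$.

System $\mathbf S_1$ is the double integrator. Its critical share is below $1/2$ for every compact constraint set, with a gap of order $1/R$. System $\mathbf S_3$ drives $\mathbf S_1$ and $\mathbf S_2$ from one actuator, and needs far more room than either does alone. System $\mathbf S_4$ separates linear from nonlinear defence by a power of $\varepsilon$. Under Assumption 1, four states are the fewest for which an unbounded separation is possible.

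An unbounded separation also occurs with rational data. Take two plane rotations with eigenvalues $(3\pm4\mathrm i)/5$ and $(5\pm12\mathrm i)/13$. We have $(3+4\mathrm i)/5=(2+\mathrm i)/(2-\mathrm i)$ and $(5+12\mathrm i)/13=(3+2\mathrm i)/(3-2\mathrm i)$. Unique factorization in $\mathbb Z[\mathrm i]$ gives $d=2$, so Theorem 8(c) applies.

## 7. Discussion

The results have three limitations.

1. They give orders of growth for a fixed plant. The constants are not uniform in the plant, and can deteriorate as eigenvalues approach one another or as $p$ grows.
2. For $d\ge2$ and exceptionally well approximable frequencies, the bounds in Theorem 8(b) are only shown to meet along a sequence. We do not determine the order at every $\varepsilon$ in that case.
3. The nonlinear defence uses a sequence of about $\varepsilon^{-3/2}$ convex sets, and we make no claim about its computational cost. Saturated linear feedback is nonlinear in our terminology, so Proposition 7 does not apply to it.

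On the other hand, order-optimal defences for $d\le1$ are simple. They consist of at most two delays and a small periodic correction.

## 8. Conclusions and future work

For reachable single-input systems with spectral radius one, we have related the room needed near the even split to the Jordan structure and the arithmetic of the undamped modes. Linear feedback attains the optimal order exactly when there is at most one independent frequency. It remains to treat several inputs, where the shape of $U$ should matter, and to find a simple nonlinear law that attains the optimal order for $d\ge2$.

## Appendix A. Proof of Lemma 1

(i) Dirichlet's theorem gives $q\le\eta^{-1/2}$ with $\|q\omega\|\le\eta^{1/2}$. From the definition, $V_\omega(\eta)\le V_\omega(c\eta)\le V_\omega(\eta)/c$ for $0<c\le1$. Likewise $V_\omega/|m|\le V_{m\omega}\le|m|V_\omega$ for integers $m\ne0$.

(ii) If $Q$ is a continued fraction denominator of $\omega$, then $\|q\omega\|\ge1/(2Q)$ for $1\le q<Q$ (Cassels, 1957). Hence $V_\omega(Q^{-2})\ge Q/2$.

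(iii) Dropping entries of $\theta$ cannot increase $Q_\theta$, so assume $d=2$. Let $q_1<q_2<\cdots$ be the integers at which $\|q\theta\|$ attains a new strict minimum. Put $\delta_j=\|q_j\theta\|$, and let $g_j\in\mathbb Z^3$ be nearest to $q_j(1,\theta_1,\theta_2)$.

For $\eta$ just below $\delta_j^2$ we have $Q_\theta(\eta)=q_{j+1}$. If the claim fails, $q_{j+1}\delta_j$ is therefore bounded, and so are the integer vectors $g_j\times g_{j+1}$. None of them is zero, since proportionality would give $\delta_{j+1}>\delta_j$. Some value $m\ne0$ thus occurs infinitely often. Dividing $m^\top g_j=0$ by $q_j$ and passing to the limit gives a rational relation between $1,\theta_1,\theta_2$, a contradiction. ∎

## Appendix B. Proof of Proposition 2

Let $\Gamma_N=N^{-1}\sum_{k<N}w_kw_k^*$. By (5) and summation by parts, the entries linking distinct eigenvalues are $O(1/N)$. Each diagonal block converges to the Gram matrix in $L^2[0,1]$ of the functions $(-t)^{j-1}/(j-1)!$. Hence $|\Gamma_N^{-1}|\lesssim1$ for $N\ge N_0$.

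Every $z\in\mathcal Y$ can therefore be written as
$$z=\sum_{k<N}f_k(z)w_k,\qquad f_k(z)=N^{-1}\operatorname{Re}(w_k^*\Gamma_N^{-1}z),\qquad |f_k(z)|\lesssim|z|/N.$$
Taking real parts is legitimate because $z,w_k\in\mathcal Y$ and $\mathcal Y\cap\mathrm i\mathcal Y=\{0\}$.

Start from $x_0=0$, divide time into blocks of length $N$, and use (4) within each block. In a block that starts at $z$, apply the even-game strategy to the attacks of that block and add $-f_k(z)$ to the control. The state is the sum of the even-game state and $z-\sum_{i<k}f_i(z)w_i$. The second term is $O(|z|)$ throughout the block and vanishes at its end.

The next block thus starts at $J_N^N$ times a vector of norm at most $M$. So every block starts with $|z|\lesssim M$. For a suitable $c_1$, the added control is at most $c_1M/N\le\eta$, and the defence is admissible. Moreover, $|y(k)|=|D_N^{-1}J_N^kz_k|\lesssim N^{s-1}M$. The construction preserves linearity. ∎

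## Appendix C. Proof of Proposition 3

Regard the $w_k$ as vectors in $\mathbb R^m$, with $m\ge2$, and rescale so that $|w_k|\le1$. Let $K_N$ be the ball of radius $M$ about the origin, and set
$$K_k=(K_{k+1}\ominus I_k)\oplus I_k,\qquad I_k=[-w_k,w_k].$$
These sets are compact, convex and symmetric, with $K_k\subseteq K_{k+1}$. From $z_k\in K_k$, the defender can choose $v_k$ with $z_k+v_kw_k\in K_{k+1}\ominus I_k$, which ensures $z_{k+1}\in K_{k+1}$. It suffices to prove that $K_0$ is non-empty, since it then contains $0$.

*One step.* Write $K=K_{k+1}$ and $K'=K_k$. Suppose that $M$ is large and $\operatorname{vol}K\ge\frac12\operatorname{vol}K_N$. With $\operatorname{per}$ denoting surface area, we claim that
$$(\operatorname{vol}K-\operatorname{vol}K')^2\lesssim M^{m-2}(\operatorname{per}K-\operatorname{per}K'). \tag{6}$$

Take $I_k$ to be vertical, of length $\tau\le2$. Write $K$ as the region between graphs $f_1\le f_2$ over its projection $\Omega\subset\mathbb R^{m-1}$. The chord length $h=f_2-f_1$ is concave and even. Put $\Omega_t=\{h\ge t\}$ and $E=\Omega\setminus\Omega_\tau$, and let $\mu$ be the measure of $E$. The set $K'$ is the part of $K$ over $\Omega_\tau$, so
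$$\operatorname{vol}K-\operatorname{vol}K'\le2\mu.$$
The volume hypothesis gives $h(0)=\max h\gtrsim M$, and concavity gives $\Omega_\tau\supseteq(1-\tau/h(0))\Omega$. Hence $K'$ has interior points and $\mu\lesssim M^{m-2}$.

Let $P(t)$ be the $(m-2)$-dimensional measure of $\partial\Omega_t$. Perimeter is monotone on convex sets, so $P$ is non-increasing and $P(0)\lesssim M^{m-2}$. The coarea formula gives
$$\tau P(\tau)\le\int_0^\tau P(t)\,dt=\int_E|\nabla h|+\int_{\partial\Omega}\min(h,\tau)\lesssim M^{m-2}. \tag{7}$$

In passing from $K$ to $K'$, the vertical part of the boundary changes in area by
$$\int_{\partial\Omega_\tau}h-\int_{\partial\Omega}h=\tau P(\tau)-\int_{\partial\Omega}\min(h,\tau)\le\int_E|\nabla h|.$$
The two graphs over $E$ are removed. By the triangle inequality, their total area is at least $\int_E\sqrt{4+|\nabla h|^2}$. Therefore
$$\operatorname{per}K-\operatorname{per}K'\ge\int_E\Big(\sqrt{4+|\nabla h|^2}-|\nabla h|\Big)\ge\int_E\frac{2}{1+|\nabla h|}\ge\frac{2\mu^2}{\mu+\int_E|\nabla h|},$$
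where the last step is the Cauchy–Schwarz inequality. The denominator is $O(M^{m-2})$ by (7), and (6) follows.

*Summation.* Suppose that $\operatorname{vol}K_j\ge\frac12\operatorname{vol}K_N$ for all $j>k$. The perimeter losses telescope, so (6) and the Cauchy–Schwarz inequality give
$$\operatorname{vol}K_N-\operatorname{vol}K_k\lesssim(NM^{m-2}\operatorname{per}K_N)^{1/2}\lesssim(N/M^3)^{1/2}\operatorname{vol}K_N.$$
If $M$ is a sufficiently large multiple of $N^{1/3}$, then $\operatorname{vol}K_k\ge\frac12\operatorname{vol}K_N$. Downward induction completes the proof. ∎

## Appendix D. Proof of Proposition 4

Put $L=\mathbb E\ell$, $\sigma=c_2\eta$ and $t_l=\Pr(p\ell=l)$. For each $\lambda\in\Lambda$ there is $m\in\mathbb Z^d$ with $\lambda^p=e^{2\pi\mathrm i m^\top\theta}$. Then $\lambda^{-p\ell}=e^{-2\pi\mathrm i m^\top\xi}$. Since $\mathbb E\xi=0$, Taylor's formula gives
$$\Big|1-\sum_l t_l\lambda^{-l}\Big|\lesssim\sigma.$$

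In the even game use $v_k=-\sum_{l=1}^kt_la_{k-l}$, which satisfies $|v_k|\le1$. Then
$$z_k=\sum_{i<k}a_i\Big(w_i-\sum_{l<k-i}t_lw_{i+l}\Big).$$
By (5) and the Lipschitz bound on $\phi_j$, the bracket has norm $\lesssim\sigma+\Pr(p\ell\ge k-i)+L/N$. Summing over $i$ shows that the strategy has cost $M=c(L+N\sigma)$, where $c\ge1$ does not depend on $c_2$.

Choose $c_2=1/(2cc_1)$ and $N=\lceil L/\sigma\rceil$. Then $c_1M\le2cc_1N\sigma=\eta N$ and $M\lesssim L$. Proposition 2 gives the result. ∎

## Appendix E. Proof of Proposition 5

Choose an attack history that reaches $|y_{\kappa,1}|\ge Y/2$. Relabel that time as $0$, and cancel from then on. By (3), the sequences $g_j(k)=\kappa^{-k}y_{\kappa,j}(k)$ satisfy
$$|g_1(k+1)-g_1(k)|\le\eta,\qquad g_j(k+1)-g_j(k)=g_{j-1}(k)\quad(j\ge2).$$
The case $s=1$ is immediate. Otherwise let $m=\lceil Y/(4s\eta)\rceil$. The $(s-1)$th forward difference of $g_s$ with step $m$, evaluated at $0$, equals
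$$\sum_{i_1,\dots,i_{s-1}=0}^{m-1}g_1(i_1+\dots+i_{s-1}).$$
Every term is within $Y/4$ of $g_1(0)$, so the sum has modulus at least $m^{s-1}Y/4$. Its modulus is also at most $2^{s-1}\sup|g_s|\lesssim r$. ∎

## Appendix F. Proof of Proposition 6

Let $q\le64\pi Y<Q$ be consecutive continued fraction denominators of $p\omega$. Then $\|qp\omega\|\le1/Q$. Also, $p\omega$ is within $Q^{-2}$ of a reduced fraction with denominator $Q$. The points $jp\omega$, $0\le j<Q$, therefore come within $2/Q$ of every point of $\mathbb R/\mathbb Z$.

It suffices to show that
$$\eta pQ>\frac1{16Y}, \tag{8}$$
because then $V_\omega(\eta)\le pq+1/(\eta Q)\le(64\pi+16)pY$.

Suppose that (8) fails. With $\lambda=e^{2\pi\mathrm i\omega}$, define
$$\zeta_k=\lambda^{-k}y_{\lambda,1}(k),\qquad \mu_k=\kappa^{-k}y_{\kappa,1}(k),\qquad \Phi_k=|\zeta_k|+\frac{|\mu_k|^2}{2Y}.$$
We show that, from any history ending at a time $k_0$, the attacker can increase $\Phi$ by $1/(8Y)$.

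Write $\zeta_{k_0}=|\zeta_{k_0}|\nu$ with $|\nu|=1$. For $k>k_0$, the inequality $|\zeta_k|\ge\operatorname{Re}(\bar\nu\zeta_k)$ and expansion of $|\mu_k|^2$ give
$$\Phi_k-\Phi_{k_0}\ge\sum_{i=k_0}^{k-1}u_if_i+\frac{|\mu_k-\mu_{k_0}|^2}{2Y},\qquad f_i=\operatorname{Re}\Big(\bar\nu\lambda^{-i-1}+\frac{\bar\mu_{k_0}}{Y}\kappa^{-i-1}\Big). \tag{9}$$
Here $|f_i|\le2$. Along the times $i=k_0+pj$ we can write $f_i=F(jp\omega)$, where $F$ has one of two forms:

- If $\kappa$ is a root of unity, then $\kappa^p=1$ and $F(t)=\cos(2\pi t+\varphi)+c$ with $|c|\le1$.
- Otherwise $\kappa=\lambda$, and $F(t)=c\cos(2\pi t+\varphi)$ with $|c|\le2$.

In both cases $F$ has a zero and is $4\pi$-Lipschitz. So there is a time $k_1\in[k_0,k_0+pQ)$ with $|f_{k_1}|\le8\pi/Q\le1/(8Y)$.

The attacker cancels until $k_1$. At $k_1$ it plays $a=\operatorname{sgn}v-v$, with $\operatorname{sgn}0=1$. This is admissible because $|v|\le2$, and it gives $|u_{k_1}|=1$. Then $|\mu_{k_1+1}-\mu_{k_0}|\ge1-\eta pQ\ge15/16$, and (9) yields
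$$\Phi_{k_1+1}-\Phi_{k_0}\ge-2\eta pQ-\frac1{8Y}+\frac{(15/16)^2}{2Y}\ge\frac1{8Y}.$$
Repeating this makes $\Phi$ unbounded, contrary to $r<\infty$. ∎

## Appendix G. Proof of Proposition 7

Write $v_k=\bar v_k-\sum_{l=1}^kt_{k,l}a_{k-l}$. Admissibility gives $\sum_l|t_{k,l}|\le1+\eta$. For $\lambda\in\Lambda$, the coefficient of $a_{k-l}$ in $y_{\lambda,1}(k+1)$ is
$$\lambda^l\Big(1-\sum_{i=1}^lt_{k-l+i,i}\lambda^{-i}\Big).$$
Choosing attack signs to match the real or the imaginary parts shows that the moduli of these coefficients sum to at most $2\sup|y_{\lambda,1}|$.

We now average over time, as in Shamma and Dahleh (1991). Let $t_l$ be the value of a fixed Banach limit on the sequence $(t_{k,l})_{k\ge l}$. Positivity and shift invariance, applied to finite partial sums, give
$$\sum_{l\ge1}|t_l|\le1+\eta,\qquad \sum_{l\ge0}\Big|1-\sum_{i=1}^lt_i\lambda^{-i}\Big|\le2\sup|y_{\lambda,1}|<\infty. \tag{10}$$
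Hence $\sum_lt_l\lambda^{-l}=1$. Taking real parts and using $1-|\cos\varphi|\ge|e^{2\mathrm i\varphi}-1|^2/8$, we obtain
$$\sum_l|t_l|\,|\lambda^{2l}-1|^2\le8\eta\qquad(\lambda\in\Lambda).$$

Each $e^{2\pi\mathrm i\theta_j}$ is a product of integer powers of elements of $\Lambda$. So $\|2l\theta\|^2\lesssim\sum_{\lambda\in\Lambda}|\lambda^{2l}-1|^2$, and $\sum_l|t_l|\,\|2l\theta\|^2\le c_3\eta/2$ for a suitable constant $c_3$.

With $Q=Q_\theta(c_3\eta)$, it follows that $\sum_{l<Q/2}|t_l|\le1/2$. Every term with $0\le l<Q/2$ in the second sum of (10) is then at least $1/2$. Taking $\lambda=\kappa$ gives $Q/4\le2Y$. ∎

## Appendix H. Proof of Theorem 8

We work with $r_*$, $r_{\rm lin}$ and $\eta\asymp\varepsilon$.

*Part (b).* Apply Propositions 2 and 3 with $N$ a large multiple of $\eta^{-3/2}$. This gives $r_*\lesssim N^{s-2/3}\asymp\eta^{1-3s/2}$. The lower bound follows from Propositions 5 and 6, and the last assertion from Lemma 1(ii).

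*Part (a).* For $d=0$, use Proposition 4 with $\ell=1$, and Proposition 5 with $Y\ge1$.

For $d=1$, the number $p\omega$ is congruent modulo one to a non-zero integer multiple of $\theta$. So $V_\omega\asymp V_\theta$, and the lower bound follows from (b).

For the upper bound, put $\sigma=c_2\eta/5$ and $V=V_\theta(\sigma)$. Let $q$ attain the minimum defining $V$. Changing the sign of $\theta$ if necessary, write $q\theta=m+\delta$ with $m\in\mathbb Z$ and $\delta=\|q\theta\|>0$. Minimality implies that $m$ and $q$ are coprime. By Lemma 1(i),
$$q\le V,\qquad \delta\le\sigma V\le4/V.$$

For positive integers $j$ with $jm\equiv-5\pmod q$, we have $j\theta\equiv(j\delta-5)/q\pmod1$. The least such $j$ is at most $q$, so its value $(j\delta-5)/q$ is at most $-1/q\le-1/V$. Successive values increase by $\delta$. Take the last $j$ whose value, denoted $-\psi$, is at most $-1/V$. Then $1/V\le\psi\le5/V$ and $j\delta\le5$.

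Let $(\ell,\xi)$ equal $(q,\delta)$ with probability $\psi/(\psi+\delta)$, and $(j,-\psi)$ otherwise. Then
$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=\delta\psi\le5\sigma=c_2\eta,\qquad \mathbb E\ell\le q+j\delta/\psi\le6V.$$
Proposition 4 and Lemma 1(i) give $r_{\rm lin}\lesssim\eta^{1-s}V_\theta(\eta)^s$.

*Part (c).* By Kronecker's theorem, every open orthant of $\mathbb R^d$ contains arbitrarily small vectors $l\theta-m$ with $l\ge1$ and $m\in\mathbb Z^d$. A set with one point in each open orthant has the origin in its convex hull, since no linear functional is positive on all its points. Proposition 4 therefore shows that $r_{\rm lin}$ is finite.

Propositions 5 and 7 give
$$r_{\rm lin}(\eta)\gtrsim\eta^{1-s}Q_\theta(c_3\eta)^s. \tag{11}$$
By (b), $r_{\rm lin}/r_*\gtrsim(\eta^{1/2}Q_\theta(c_3\eta))^s$. This is unbounded by Lemma 1(iii).

*Part (d).* Typicality gives $V_\omega(\eta)\ge\eta^{-1/2+o(1)}$ and $Q_\theta(\eta)\ge\eta^{-d/2+o(1)}$. In view of (b) and (11), only the upper bound on $r_{\rm lin}$ remains.

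For large $T$, consider the lattice
$$\big\{\big(l/T,\ T^{1/d}(l\theta-m)\big):l\in\mathbb Z,\ m\in\mathbb Z^d\big\},$$
which has covolume one. By typicality, its shortest non-zero vector has maximum norm at least $T^{-o(1)}$. Minkowski's second theorem bounds the product of the successive minima by one. The last minimum, and hence the covering radius $\mu$ in the maximum norm, is therefore at most $T^{o(1)}$.

Choose a lattice point within $\mu$ of each point $(2\mu,\pm2\mu,\dots,\pm2\mu)$. This yields, in every open orthant, a vector $l\theta-m$ of maximum norm at most $3\mu T^{-1/d}$, with $1\le l\le3\mu T$. As in (c), a suitable mixture has $\mathbb E\xi=0$. It also has $\mathbb E|\xi|^2\le T^{-2/d+o(1)}$ and $\mathbb E\ell\le T^{1+o(1)}$. Apply Proposition 4 with $T=\eta^{-d/2-\tau}$, where $\tau>0$ is arbitrary. ∎

## Appendix I. Proofs of the corollaries

*Corollary 9.* If $\alpha>1/2$, the attacker in (1) can impose $u_k=(2\alpha-1)\operatorname{Re}\kappa^{-k-1}$. The real part of $\kappa^{-k}y_{\kappa,1}(k)$ then diverges, so $\Delta(R)\ge0$.

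Defendability is preserved when $\alpha$ decreases. Hence $R>R_*(\varepsilon)$ implies $\Delta(R)\le\varepsilon$, and $R<R_*(\varepsilon)$ implies $\Delta(R)\ge\varepsilon$. By Theorem 8(a) and (b), $R_*$ stays bounded as $\varepsilon\downarrow0$ exactly when $d=0$ and $s=1$. This proves the first statement, and inverting the rates proves the others. ∎

*Corollary 10.* Put $\delta=\rho-1$, and choose $F$ such that $A+bF$ is nilpotent. Let $A',A''$ be the matrices $A,\rho A$ in either order.

Suppose that a defence for $A'$ has surplus $\eta$ and radius $r$. A defender of $A''$ can simulate it, start from the same state, and apply $v''=v'+F(x''-x')$. The difference $\tilde x=x''-x'$ obeys
$$\tilde x^+=(A''+bF)\tilde x+(A''-A')x'.$$
For small $\delta$ this gives $|\tilde x|\lesssim\delta r$. The new defence has surplus $\eta+O(\delta r)$ and radius at most $2r$. It is linear if the original one is.

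Two implications follow, for a suitable constant $c$.

- If $r_*(\eta)<\eta/\delta$, then $\rho A$ has a defence of finite radius with surplus $c\eta$.
- If $\rho A$ has a defence of finite radius with surplus $\eta$, then $r_*(c\eta)\lesssim\eta/\delta$.

For the second, note that such a defence must keep $|y_{\lambda,1}|\le\eta/\delta$ for every $\lambda$. Otherwise cancelling would multiply the positive quantity $|y_{\lambda,1}|-\eta/\delta$ by at least $\rho$ at each step. Its radius is therefore $O(\eta/\delta)$, and it can be transferred to $A$.

Both implications also hold for linear defences, with $r_{\rm lin}$ in place of $r_*$. If the relevant radius is $\eta^{-\beta+o(1)}$, they show that the infimal surplus for $\rho A$ is $\delta^{1/(1+\beta)+o(1)}$. Theorem 8(d) gives $\beta=1/2$ for general defences and $\beta=d/2$ for linear ones. ∎
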